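# An error analysis of neural networks with near-minimal weights on band-limited data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks what is gained when a two-layer ReLU network that interpolates band-limited data has weights that are no larger than the target requires. Suppose that the target depends on $r$ of the $d$ inputs and that the $n$ samples are random. We show that every such network, including the one selected by weight decay, has squared error at most $n^{-1-1/(r+4)}$, up to a factor polynomial in $d$ and $\log n$. For plane waves we find the exact law in high dimension. If the target is $\cos(x_1+\dots+x_r)$ and the network norm exceeds its norm by at most $\delta$, then the worst squared error is $(\delta+n^{-1/(r+2)})^{3/2}\,n^{-1+o(1)}$. On a uniform grid, by contrast, the exponent tends to zero as $d$ grows.

## 1 Introduction

Penalizing the weights of a wide two-layer ReLU network amounts to penalizing a seminorm $R$ of the function that it represents [2–4]. Giryes [1] used this link to study networks that interpolate $n$ samples of a band-limited function $f$ on a cube, and arrived at the squared error rate $n^{-1-2/d}$ in dimension $d$. That analysis asks only that the weights be bounded by some constant. Its gain over $1/n$ disappears as $d$ grows, even if $f$ ignores all but one input.

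Weight decay provides more than a bound. The target itself fits the data, so an interpolant $\phi$ of least norm satisfies $R(\phi)\le R(f)$. *Does the exponent of the error change when the bound on the weights is lowered to $R(f)$, and how close to $R(f)$ must the bound be?*

We show that the exponent does change, and that it is then governed by the number $r$ of inputs on which $f$ depends. Consider $f(x)=\cos x_1$ on $[-\pi,\pi]^d$ with $d$ large. Under any fixed bound above $R(f)$, the worst interpolant has squared error about $n^{-1}$. Under the bound $R(f)$, it has squared error about $n^{-3/2}$. The transition is complete when the excess norm falls to $n^{-1/3}$.

There are two contributions. The first is an upper bound for all band-limited targets, with an exponent that stays above $1+1/(r+4)$ in every dimension (Theorem 6). The second is a pair of matching bounds for plane waves (Theorems 8 and 10), which reveal two ways in which a network uses irrelevant inputs. It saves weight by dropping curvature near the boundary and memorizing the samples there. It can then spend the savings on a slight tilt of its other neurons, which lets it oscillate between the samples.

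As in [1], the main bounds concern all interpolants under a weight constraint. For exact minimizers we obtain upper and lower bounds that do not match. In the example above their exponent lies between $3/2$ and $5/3$.

## 2 Related work

The optimistic rates of Srebro, Sridharan and Tewari [5] give squared error $1/n$, up to logarithms, for interpolants of bounded norm. This is our main statistical tool. Optimal rates over whole balls are known for noisy data [6] and, in Fourier–Barron spaces, for noiseless data [7]. The noiseless exponents tend to one as $d$ grows. Bach [8] showed that norm-regularized networks adapt to targets that depend on few directions, at rates slower than $1/n$. Teachers with finitely many neurons can be recovered under suitable conditions [9], but a non-constant band-limited target needs a continuum of neurons. For such targets we know of no earlier bound for weight-decay interpolation whose exponent stays above one independently of $d$.

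Closest in spirit is the work of Ardeshir, Hsu and Sanford [10]. They showed that minimum-norm interpolants of certain ridge data, notably parities, are not ridge functions. Theorem 10 exhibits this effect for a fixed smooth target and measures it as $n\to\infty$. The bias of weight decay toward few directions is also studied in [11]. Grids and random samples are compared for noisy univariate data in [12].

Some ideas below are borrowed. Bounding $R$ through projections and restrictions appears in [8, 10]. Our "defect" is the Bregman distance associated with an approximate dual certificate [13, 14]. The fact that $M$ values can be memorized in high dimension with total weight about $\sqrt M$ appears in [15].

## 3 Neural networks and sampling preliminaries

**Data.** We rescale the domain to $\Omega=[-1,1]^d$. Let $P$ be the uniform distribution on $\Omega$ and $\|\cdot\|$ the norm of $L^2(P)$. The target $f$ is a real trigonometric polynomial of period $2$ in each variable. We write $x=(t,y)$ with $t\in[-1,1]^r$, and assume that $f(x)=g(t)$ for a fixed $g$. The learner does not know which inputs are active. Except in Section 5.5, the samples $x^1,\dots,x^n$ are independent with law $P$.

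**Networks.** A neuron is a pair $\nu=(a,b)$ with $|a|=1$ and $|b|\le\sqrt d$. It computes $\sigma_\nu(x)=(a\cdot x-b)_+$, and its hyperplane is $\{a\cdot x=b\}$. The part of $a$ that multiplies $y$ is denoted by $a_y$. A network is a function
$$\phi=\text{affine}+\int\sigma_\nu\,d\mu(\nu)$$
on $\Omega$, where $\mu$ is a signed measure. The least total variation $\|\mu\|$ among its representations is $R(\phi)$. This is the weight-decay cost $\frac12(\|W_1\|_F^2+\|W_2\|_F^2)$ when the biases and a linear skip connection are not penalized [3, 4]. Setting $y=0$ shows that $R(f)=R(g)$, and that $f$ has an optimal measure $\mu_f$ carried by neurons with $a_y=0$.

Let $R_n\le R(f)$ be the least norm of an interpolant. For $\delta=\delta(n)\in[0,1]$, define
$$\mathcal E_\delta=\sup\big\{\|\phi-f\|^2:\ \phi(x^i)=f(x^i)\text{ for all }i,\ R(\phi)\le R(f)+\delta\big\}.$$
We always write $e=\phi-f$.

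Both $R_n$ and $\mathcal E_\delta$ are unchanged if only finite networks are allowed. Indeed, Carathéodory's theorem replaces $\phi$ by a network with $n+2$ neurons, no larger norm, the same sample values and the same inner product with $e$. By Cauchy–Schwarz, its error is at least $\|e\|$.

**Conventions.** Unless stated otherwise, $c,C>0$ depend only on $g$ and $r$. The notation $A\lesssim B$ means $A\le(d\log n)^CB$. We take $n$ large and $d=n^{o(1)}$, which includes fixed $d$. "With high probability" means with probability tending to one.

**Two known results.** For a function $\psi$ of $k$ variables, restricted to the cube, [16, Theorem 1] gives
$$R(\psi)\le C_k\|\psi\|_{H^{(k+3)/2}(\mathbb R^k)}.\tag{1}$$

Next, let $\mathcal H$ be a class of functions bounded by $B$ whose Rademacher complexity on every set of $M$ points is at most $\mathfrak R$. Draw $M$ i.i.d. points. By [5, Theorem 1], with probability $1-p$ every $\psi\in\mathcal H$ that vanishes at these points satisfies
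$$\mathbb E\psi^2\le C\Big(\mathfrak R^2\log^3M+\frac{B^2\log(1/p)}M\Big),\tag{2}$$
where $C$ is absolute.

## 4 The function space of networks with near-minimal weights

The results of this section are deterministic. The first says that an accurate network with near-minimal weights puts little weight on the irrelevant inputs.

**Proposition 1.** *For every network, the quantity $T=\int|a_y|^2\,d|\mu|$ satisfies*
$$T/2\le\|\mu\|-R(f)+C\|e\|^{2/(r+5)}.$$

*Proof.* Let a bar denote the average over $y$. For fixed $y$, the function $\sigma_\nu(\cdot,y)$ has norm at most $(1-|a_y|^2)^{1/2}\le1-|a_y|^2/2$. Hence $R(\bar\phi)\le\|\mu\|-T/2$.

Fix a smooth probability density $\beta$ supported in $[-1,1]^r$. For $0<w\le1/2$, put
$$A_w\psi(t)=\int\psi\big((1-w)t+wt'\big)\beta(t')\,dt'.$$
This operator averages over affine contractions of the cube, so it does not increase $R$. Since $g$ is smooth, (1) and a cutoff give $R(g-A_wg)\le Cw$. Extending $\bar e$ by zero, (1) also gives $R(A_w\bar e)\le Cw^{-(r+3)/2}\|e\|$. Therefore
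$$R(g)\le R(\bar\phi)+Cw+Cw^{-(r+3)/2}\|e\|.$$
Take $w=\|e\|^{2/(r+5)}$, or let $w\to0$ if $e=0$. If this value exceeds $1/2$, the claim is trivial for large $C$. □

More can be said about the *plane waves*
$$f(x)=G(s),\qquad s=\frac{x_1+\dots+x_r}{\sqrt r}\in[-\ell,\ell],\qquad \ell=\sqrt r .$$
For $r=1$, every target has this form. We set $q=1$ if $G''(\ell)\ne0$, and $q=2$ if $G''(\ell)=0\ne G'''(\ell)$, and consider only these two cases. The cosine has $q=1$ and the sine has $q=2$. By periodicity, $G$ behaves in the same way at $-\ell$.

Let $Z$ consist of $\pm\ell$ and the points of $(-\ell,\ell)$ where $G''$ changes sign. Let $\gamma$ be the least distance between points of $Z$. Fix a smooth nondecreasing $\chi$ on $[0,\infty)$ that vanishes exactly on $[0,1]$ and equals one on $[2,\infty)$. For $w\le\gamma/4$, define the smoothed sign
$$S_w(s)=\pm\chi\big(\operatorname{dist}(s,Z)/w\big),$$
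using the sign of $G''$ between each two consecutive points of $Z$. Set $S_w=0$ outside $[-\ell,\ell]$.

Complete $s$ to orthonormal coordinates $(s,z)$ of $\mathbb R^r$, and let
$$X_w=\{(z,y):\|z\|_\infty\le w/r,\ \|y\|_\infty\le1\}.$$
The tube $[-\ell+w,\ell-w]\times X_w$ lies in $\Omega$. Write $\mathbb E_w$ and $\mathbb P_w$ for averages and probabilities over $X_w$, and define
$$\Lambda_w(\psi)=\int S_w''(s)\,\mathbb E_w\psi(s,z,y)\,ds .$$
This functional vanishes on affine functions.

Let $u$ be the $s$-component of $a$. Since $\sigma_\nu-\sigma_{-\nu}$ is affine, we may assume that $u\ge0$. We call $v=\sqrt{1-u^2}\ge|a_y|$ the *tilt* of the neuron. If $u>0$, its hyperplane is a graph $s=\tau(z,y)$, and $\Lambda_w(\sigma_\nu)=u\,\mathbb E_wS_w(\tau)$. If $u=0$, then $\Lambda_w(\sigma_\nu)=0$.

Let $\xi=\xi(\nu)=\pm1$ be the sign of $\mu$. The *defect* of a neuron and the total defect are
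$$D_w(\nu)=1-\xi\Lambda_w(\sigma_\nu)\in[0,2],\qquad\mathcal D(w)=\int D_w\,d|\mu|.$$
From the formula for $\Lambda_w(\sigma_\nu)$,
$$D_w\ge1-u\ge v^2/2,\qquad D_w\ge\mathbb P_w\big(\xi S_w(\tau)\le0\big)\quad(u>0).\tag{3}$$

**Lemma 2.** *A plane wave has $R(f)=\int_{-\ell}^\ell|G''|$, and every network satisfies*
$$0\le\mathcal D(w)\le\|\mu\|-R(f)+Cw^q+|\Lambda_w(e)|.\tag{4}$$

*Proof.* Neurons of zero tilt with density $G''$ represent $f$, so $R(f)\le\int|G''|$. In the other direction,
$$R(f)\ge\Lambda_w(f)=\int S_wG''\ge\int|G''|-Cw^q,$$
because each endpoint costs $O(w^q)$ and each sign change costs $O(w^2)$. Letting $w\to0$ gives the first claim. The second follows from $\mathcal D(w)=\|\mu\|-\Lambda_w(f)-\Lambda_w(e)$. □

For plane waves we take $\mu_f$ to be this zero-tilt representation. The lemma shows that a saving in weight forces an error.

**Corollary 3.** *If $R(\phi)\le R(f)-\eta$ with $\eta>0$, then $\|e\|^2\ge c\,\eta^{2+(r+2)/q}$.*

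*Proof.* The functional $\Lambda_w$ has a density of size $O(w^{-r-1})$ on a set of probability $O(w^r)$. Thus $|\Lambda_w(e)|\le Cw^{-(r+2)/2}\|e\|$. Apply (4) with $w^q=c\eta$. □

A neuron of small defect is almost affine wherever its sign disagrees with $S_w$.

**Lemma 4.** *Let $I$ be a bounded interval, or a point, on which $\xi S_w\le0$. In the normalized $L^2$ norm of $I\times X_w$, the distance from $\sigma_\nu$ to the affine functions is $\lesssim D_w(\nu)+|I|^2$.*

*Proof.* If $v\ge c/\sqrt d$, then $1\lesssim D_w$ and the claim is trivial. Otherwise the range of $\tau$ on $X_w$ has length at most $2\sqrt d\,v/u<\gamma$.

The signs of $G''$ alternate, so the component $J$ of $\{\xi S_w\le0\}$ that contains $I$ has length at least $\gamma$. Hence $\tau$ cannot take values on both sides of $J$. It follows that one of the two parts into which the hyperplane cuts $I\times X_w$ is contained in $\{\tau\in J\}$. By (3), that part has relative measure at most $D_w$.

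If the hyperplane misses the box, then $\sigma_\nu$ is affine there. If it meets the box, then $|a\cdot x-b|\le|I|+2\sqrt d\,v$ throughout the box. The distance is therefore at most $(|I|+2\sqrt d\,v)\sqrt{D_w}$. Now use $v^2\le2D_w$. □

## 5 Sampling based error bounds

### 5.1 A sampling inequality for networks

The next lemma bounds a network that vanishes at the samples. Each neuron is charged only for its variation over a small cell.

**Lemma 5.** *Let $\Gamma=Cd\log^4n$ with $C$ large. Split $\Omega$ into a grid of at most $n/\Gamma$ equal boxes, and let $U$ be a fixed union of boxes. Let $\omega(\nu)$ be the oscillation of $a\cdot x$ over one box if the hyperplane of $\nu$ meets $U$, and zero otherwise. With probability at least $1-n^{-2}$, every network $e$ with measure $\lambda$ that vanishes at the samples satisfies*
$$\int_Ue^2\,dP\lesssim\frac1n\Big(\int\omega\,d|\lambda|+n^{-3}\|\lambda\|\Big)^2 .$$

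*Proof.* Let $U$ have $m$ boxes and contain $M$ samples. Except with probability $e^{-\Gamma/8}$, we have $M\ge nP(U)/2\ge m\Gamma/2$. Condition on which samples fall in $U$.

Let $\|\cdot\|_U$ be the normalized $L^2$ norm on $U$. Let $\Pi$ be the orthogonal projection onto the space $V$ of functions that are affine on each box. The reproducing kernel of $V$ is at most $(3d+1)m$ on the diagonal. The same estimate on a single box shows that $\Pi$ has norm at most $\sqrt{3d+1}$ on $L^\infty$. Hence $\|\sigma_\nu-\Pi\sigma_\nu\|_\infty\lesssim\omega(\nu)$. Put
$$\psi_\nu=\frac{\sigma_\nu-\Pi\sigma_\nu}{\|\sigma_\nu-\Pi\sigma_\nu\|_\infty+n^{-3}} .$$
These functions are bounded by one and are $n^4$-Lipschitz in $\nu$. They therefore have a uniform $1/n$-net of size $n^{O(d)}$.

Let $\mathcal H$ be the sum of their closed absolutely convex hull and the ball $\{p\in V:\|p\|_U\le m^{-1/2}\}$. This class is bounded by $C\sqrt d$. By the finite-class bound and the kernel bound, its Rademacher complexity on any $M$ points is at most $C\sqrt{d\log n/M}$.

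Set $A=\int(\|\sigma_\nu-\Pi\sigma_\nu\|_\infty+n^{-3})\,d|\lambda|$. Then $e$ belongs to $\max(A,\sqrt m\|e\|_U)\,\mathcal H$. Inequality (2), with $p=n^{-3}$, gives
$$\|e\|_U^2\le\frac{\Gamma}{4M}\big(A^2+m\|e\|_U^2\big).$$
The last term is absorbed on the left. Multiply by $P(U)\le2M/n$ to finish. □

### 5.2 Network error with random samples of a band-limited function

Proposition 1 says that a small error forces a small $T$. Lemma 5 says that a small $T$ forces a smaller error. Together they give the first main result.

**Theorem 6.** *For every band-limited target with $r$ active inputs, with high probability,*
$$\mathcal E_0\lesssim n^{-\frac{(d+2)(r+5)}{(r+4)d+r}}\le n^{-1-\frac1{r+4}} .$$

*Proof.* For each power of two $\alpha\le1$ with $n\alpha^r\ge\Gamma$, let $k=\lfloor(n\alpha^r/\Gamma)^{1/d}\rfloor$. Split each active axis into $k/\alpha$ parts and each other axis into $k$ parts. Apply Lemma 5 to all these grids, with $U=\Omega$ and $\lambda=\mu-\mu_f$. Here $\omega\lesssim(|a_y|+\alpha)/k$.

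By Cauchy–Schwarz, every interpolant with $\|\mu\|\le R(f)+1$ has $\|e\|^2\lesssim(T+\alpha^2)/(nk^2)$. Choose $\alpha$ with $\alpha^2\lesssim T+n^{-2/r}\lesssim\alpha^2$. This gives
$$\|e\|^2\lesssim(T+n^{-2/r})^{1-r/d}\,n^{-1-2/d}\le\frac{T+n^{-2/r}}n .\tag{5}$$

If $\|\mu\|\le R(f)$, Proposition 1 gives $T\le C\|e\|^{2/(r+5)}$. When $T\ge n^{-2/r}$, substitute this in the first inequality of (5) and solve for $\|e\|$. Otherwise $\|e\|^2\lesssim n^{-1-2/r}$. This suffices, since the stated exponent decreases from $1+2/r$ at $d=r$ to $1+1/(r+4)$ as $d\to\infty$. □

The exponent equals $1+2/d$ when all inputs are active, and is strictly larger as soon as one input is irrelevant.

### 5.3 Network error with random samples of a plane wave

For the rest of the paper $f$ is a plane wave, and
$$\Delta=\delta+n^{-q/(r+2)} .$$
We first bound the total defect, by comparing it at two consecutive scales.

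**Lemma 7.** *There is a scale $w_*$ with $n^{-1/(r+2)}\le w_*\lesssim n^{-1/(r+2)}$ such that the following holds with high probability. Every interpolant with $\|\mu\|\le R(f)+\delta$ satisfies $\mathcal D(w_*)\le2\delta+Cw_*^q$. Moreover, $R(f)-R_n\le Cw_*^q$.*

*Proof.* Let $w$ range over the powers of two in $[n^{-1/(r+2)},\gamma/8]$. The function $S_w''$ is supported on at most $C$ intervals $I$ of length $w$, and $S_{2w}=0$ on each of them.

Fix one box $B=I\times X_w$. With high probability it contains $M\ge cnw^r$ samples, and then $M^{-1/2}\le Cw$. Let $P_B$ and $\widehat P_B$ be the uniform and empirical averages on $B$, and let $\Pi$ project onto the affine functions. Put $p_0=w^2S_w''$. Let $p_1,\dots,p_{d+1}$ be the constant function and the centered, normalized coordinates of $B$. All the $p_j$ are bounded by $C$.

For a fixed $\psi$, Bernstein's inequality gives
$$|(P_B-\widehat P_B)\psi|\lesssim M^{-1/2}\|\psi\|_{L^2(P_B)}+M^{-1}\|\psi\|_\infty,$$
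with failure probability $n^{-Cd}$. We apply it, for all $w$ and $B$, to $p_jp_k$, to $p_j(f-\Pi f)$, and to $p_j(\sigma_\nu-\Pi\sigma_\nu)$ with $\nu$ in an $n^{-5}$-net. It then holds for all $\nu$, up to an additive $n^{-4}$.

We have $\|f-\Pi f\|_\infty\lesssim w^2$ and $\|\sigma_\nu-\Pi\sigma_\nu\|_\infty\lesssim v+w$. The box $B$ occupies a fraction $2^{1-r}$ of $I\times X_{2w}$. Lemma 4 at scale $2w$ therefore gives $\|\sigma_\nu-\Pi\sigma_\nu\|_{L^2(P_B)}\lesssim D_{2w}+w^2$. Also, $(v+w)M^{-1/2}\le C(D_{2w}+w^2)$ by (3). Integrating over $\mu$,
$$\big|(P_B-\widehat P_B)\big(p_j(e-\Pi e)\big)\big|\lesssim M^{-1/2}\big(\mathcal D(2w)+w^2\big).$$

Let $Y=\max_j|P_B(p_je)|$. Since $\widehat P_B(p_je)=0$ and $\Pi e=\sum_{k\ge1}P_B(p_ke)\,p_k$, we obtain
$$Y\lesssim M^{-1/2}\big(Y+\mathcal D(2w)+w^2\big).$$
The term $Y$ on the right is absorbed, because $M\ge cn^{2/(r+2)}$. As $\Lambda_w(e)=w^{-1}\sum_BP_B(p_0e)$, this gives
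$$|\Lambda_w(e)|\lesssim(nw^{r+2})^{-1/2}\big(\mathcal D(2w)+w^2\big).$$

Let $w_*$ be the least of our scales at which the coefficient here, including the implied factor, is at most $1/8$. For $w\ge w_*$, inequality (4) becomes
$$0\le\mathcal D(w)\le\|\mu\|-R(f)+Cw^q+\tfrac18\mathcal D(2w).\tag{6}$$
At scales comparable to $\gamma$ we have $\mathcal D\le2\|\mu\|\le C$. Since $2^q/8\le1/2$, downward induction gives $\mathcal D(w)\le2\delta+C'w^q$. For the last claim, apply (6) at $w_*$ to a minimizer, with $\delta=0$. □

Together with (3) and (5), the lemma gives the bound $\Delta/n$. To improve it, we show that the weight on the irrelevant inputs cannot concentrate near one value of $s$.

**Theorem 8.** *For a plane wave, with high probability,*
$$\mathcal E_\delta\lesssim\frac{\Delta^{3/2}}n+n^{-1-2/r}.$$

*Proof.* Put $\alpha=\sqrt\Delta$ and $w=w_*$, so that $w\lesssim\alpha$. Take an interpolant with $\|\mu\|\le R(f)+\delta$. Lemma 7, (3) and (5) give
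$$\mathcal D(w)\lesssim\Delta,\qquad\int v^2\,d|\mu|\lesssim\Delta,\qquad\|e\|^2\lesssim\Delta/n.\tag{7}$$
For an interval $J$ with $|J|\ge\alpha$, let $\mathcal N(J)$ be the set of neurons with $v\le|J|$ whose hyperplane meets $\Omega$ only within $\{s\in J\}$. We claim that
$$\int_{\mathcal N(J)}|a_y|^2\,d|\mu|\lesssim|J|\,\Delta.\tag{8}$$

To prove this, we measure the convexity of each neuron in $y$. Let $Q(y)=\sum_j(12y_j^2-4)$, which is orthogonal to the affine functions, and put
$$k_\nu(s)=\mathbb E_w\big[Q(y)\,\sigma_\nu(s,z,y)\big].$$
The $j$th term of $Q$ is the second derivative of $(1-y_j^2)^2$. Two integrations by parts show that $k_\nu\ge0$. For $u>0$ and any Borel set $A$, they also give
$$\int_Ak_\nu\,ds=\frac1u\,\mathbb E_w\Big[\mathbf 1_A(\tau)\sum_ja_{y,j}^2(1-y_j^2)^2\Big].\tag{9}$$

Fix $s$ with $S_w(s)\ne0$. Since $f$ does not depend on $y$, we have $\int k_\nu(s)\,d\mu=\mathbb E_w[Qe]$. A neuron with $\xi S_w(s)<0$ has $k_\nu(s)\lesssim D_w(\nu)$, by Lemma 4 with $I=\{s\}$. All the other neurons have the same sign. Therefore
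$$\int k_\nu(s)\,d|\mu|\lesssim\big|\mathbb E_w[Qe]\big|+\Delta .$$
Integrate this over $A=J\cap\{S_w\ne0\}$. By Cauchy–Schwarz, (7) and $1/n\le w^{r+2}$, the first term contributes
$$\lesssim\big(|J|\,w^{1-r}\|e\|^2\big)^{1/2}\lesssim\big(|J|\,\Delta\,w^3\big)^{1/2}\lesssim|J|\,\Delta .$$
Thus $\int\!\int_Ak_\nu\,ds\,d|\mu|\lesssim|J|\Delta$.

Now let $\nu\in\mathcal N(J)$. If $D_w(\nu)>1/4$, then $|a_y|^2\le v\le4|J|D_w(\nu)$, so these neurons contribute $\lesssim|J|\Delta$ to (8). If $D_w(\nu)\le1/4$, then $S_w(\tau)\ne0$ with probability at least $3/4$. On that event $(\tau,z,y)\in\Omega$, and so $\tau\in A$. For each $j$ we then have $\mathbb P_w(\tau\in A,\ |y_j|\le1/2)\ge1/4$. Hence (9) is at least $c|a_y|^2$, and (8) follows.

Next, split the active axes, and only those, into parts of length $h\lesssim n^{-1/r}$, making at most $n/\Gamma$ boxes. Cover $[-\ell,\ell]$ by consecutive intervals $I$ of length $\alpha$. Let $U_I$ be the union of the boxes whose centers have $s\in I$, and let $\mathcal M_I$ be the set of neurons whose hyperplane meets $U_I$. Apply Lemma 5 to each $U_I$, with $\lambda=\mu-\mu_f$:
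$$n\|e\|^2\lesssim\sum_I\Big(\int_{\mathcal M_I}|a_y|\,d|\mu|\Big)^2+h^2\sum_I|\lambda|(\mathcal M_I)^2+n^{-5}.\tag{10}$$

A hyperplane of tilt $v$ meets $\Omega$ within an $s$-interval of length $C\sqrt d\,v$. Since $h=o(\alpha)$, its neuron belongs to $\lesssim1+v/\alpha$ of the sets $\mathcal M_I$. By (7), $\sum_I|\lambda|(\mathcal M_I)\lesssim1$. The second term of (10) is therefore $\lesssim n^{-2/r}$.

For the first term, divide the neurons into $O(\log n)$ classes $\mathc_\rho$ indexed by $\rho=\alpha,2\alpha,4\alpha,\dots$. The first class is $\{v\le\alpha\}$, and the others are $\{\rho/2<v\le\rho\}$. By (7), $|\mu|(\mathcal C_\rho)\lesssim\Delta/\rho^2$. Each set $\mathcal M_I\cap\mathcal C_\rho$ is contained in some $\mathcal N(J)$ with $|J|\lesssim\rho$. Cauchy–Schwarz and (8) yield
$$\sum_I\Big(\int_{\mathcal M_I\cap\mathcal C_\rho}|a_y|\,d|\mu|\Big)^2\lesssim\rho\Delta\sum_I|\mu|(\mathcal M_I\cap\mathcal C_\rho)\lesssim\rho\Delta\cdot\frac\rho\alpha\cdot\frac\Delta{\rho^2}=\Delta^{3/2}.$$
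Combining the classes costs only logarithmic factors. □

### 5.4 Networks that attain the bound

We first show that an excess norm of $\alpha^2$ can produce a squared error of about $\alpha^3/n$. Constants in this subsection may depend on the fixed dimension.

**Lemma 9.** *Fix $d>r$ and put $k=d-r+1$. Fix a compact interval $J\subset(-\ell,\ell)$ on which $G''\neq0$, and let $n^{-1/2}\le\alpha\le c$. For any $n$ points $x^i$ there is a function $\psi$ with*
$$|\psi(x^i)|\le n^{-9},\qquad\int_{\{s\in J\}}\psi^2\,dP\ge\alpha^3n^{-1-4/k},$$
*such that every network $F(s)$ with $F''=G''$ on $J$ satisfies*
$$R(F+\psi)\le\int_{-\ell}^\ell|F''|+C\alpha^2 .$$

*Proof.* Let $\zeta$ be a random vector with a smooth radial density supported in the unit ball of $\mathbb R^{d-r}$. Take $\vartheta\in C_c^\infty(-1,1)$ with $\vartheta(0)=1$ and $N$ vanishing moments. Put
$$\Phi(s,y)=\mathbb E_\zeta\,\vartheta(s+\zeta\cdot y).$$
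Then $\Phi(0)=1$, and $\Phi$ vanishes for $|s|>1+|y|$. If $p$ is the density of one coordinate of $\zeta$, then
$$\Phi(s,y)=|y|^{-1}\int p\Big(\frac{s'-s}{|y|}\Big)\vartheta(s')\,ds'.$$
Taylor's formula for $p$ now gives $|\Phi(s,y)|\le C_N(1+|s|+|y|)^{-N}$.

Let $J_0\subset J_1$ be the intervals concentric with $J$ of lengths $|J|/3$ and $2|J|/3$. Set
$$H=(n\alpha)^{-1/k},\qquad L=n^{1/(2k(k+4))},\qquad h=H/L .$$
Split $J_0\times[-1,1]^{d-r}$ into a grid of at least $2n$ boxes, with sides comparable to $\alpha H,H,\dots,H$. Choose $n$ boxes whose interiors contain the $(s,y)$-projection of no sample, and call their centers $(s^j,y^j)$. With an amplitude $A\le1$ and signs to be chosen, define
$$\psi=A\sum_j\pm\,\Phi\Big(\frac{s-s^j}{\alpha h},\frac{y-y^j}h\Big)=\mathbb E_\zeta\Psi_\zeta(s+\alpha\zeta\cdot y),$$
where
$$\Psi_\zeta(b)=A\sum_j\pm\,\vartheta\Big(\frac{b-s^j-\alpha\zeta\cdot y^j}{\alpha h}\Big).$$

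Since $\alpha\le c$, each $\Psi_\zeta$ is supported in $J_1$. For fixed $\zeta$ and $b$, each possible value of $y^j$ contributes at most one nonzero term. There are thus at most $CH^{1-k}$ such terms. Hoeffding's inequality and a polynomially fine net in $(\zeta,b)$ provide signs for which
$$\sup_{\zeta,b}|\Psi_\zeta''(b)|\le CA(\alpha h)^{-2}\sqrt{H^{1-k}\log n}.$$
Take $A^2=c(\alpha h)^4H^{k-1}/\log n$, so that this is at most $\min_J|G''|$.

For large $N$, each copy of $\Phi$ is smaller than $n^{-10}$ outside its own box. This gives the bound at the samples. It also gives $|\psi|\ge A/2$ on a set of probability $c\alpha h^k$ around each center. Hence
$$\int_{\{s\in J\}}\psi^2\,dP\ge cA^2n\alpha h^k\ge\frac{c\,\alpha^4H^{k+3}}{L^{k+4}\log n}\ge\alpha^3n^{-1-4/k}.$$

It remains to bound the norm. Let $G_0''=\chi_0G''$, where $\chi_0$ is smooth, supported in $J$, equal to one on $J_1$, and between zero and one. Write
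$$F+\psi=(F-G_0)(s)+\mathbb E_\zeta(G_0+\Psi_\zeta)(s+\alpha\zeta\cdot y)+\mathbb E_\zeta\big[G_0(s)-G_0(s+\alpha\zeta\cdot y)\big].$$
The first term has norm at most $\int|F''|-\int|G_0''|$.

The function $G_0''+\Psi_\zeta''$ has constant sign, and $\int\Psi_\zeta''=0$. So the second term has norm at most $\sqrt{1+\alpha^2}\int|G_0''|$.

Since $\mathbb E\zeta=0$, the third term and each of its derivatives are $O(\alpha^2)$ on bounded sets. By (1), its norm is $O(\alpha^2)$. Adding the three bounds completes the proof. □

Even when $\delta=0$, the network can pay for this oscillation by saving weight at the boundary.

**Theorem 10.** *For every plane wave and every $\epsilon>0$ there is a $d_0$ such that, for $d\ge d_0$, the following hold with high probability:*

1. *$R(f)-R_n\ge n^{-q/(r+2)-\epsilon}$.*
2. *$\mathcal E_\delta\ge\Delta^{3/2}n^{-1-\epsilon}$.*
3. *Every minimum-norm interpolant has $\|e\|^2\ge n^{-1-2q/(r+2)-\epsilon}$.*

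*Proof.* A network may ignore inputs, so it suffices to construct interpolants in one large fixed dimension $d$. Define $w$ by $w^{r+2}=n^{-1-7/d}$, and put
$$F(s)=G(s)-\int_{\ell-w}^{\ell}G''(b)(s-b)_+\,db,\qquad\eta=\int_{\ell-w}^\ell|G''|\ge cw^q .$$
Then $\int|F''|=R(f)-\eta$ and $|F-G|\le w\eta$. The two functions differ only on $\{s>\ell-w\}$, which has probability at most $Cw^r$.

With high probability, this set contains at most $nw^r\log n$ samples. By a union bound over pairs, with high probability the samples are also $2h$-separated, where $h=n^{-2/d}/\log n$.

Let $\psi$ be zero or the function from Lemma 9. Fix a smooth bump $\beta$ supported in the unit ball, with $0\le\beta\le\beta(0)=1$. The function
$$\phi=F+\psi+\sum_ic_i\,\beta\Big(\frac{x-x^i}h\Big),\qquad c_i=(f-F-\psi)(x^i),$$
interpolates the data.

The bumps have disjoint supports. Their sum therefore has $H^j$ norm at most $Ch^{d/2-j}(\sum_i c_i^2)^{1/2}$ for integer $j\le d+3$, and by interpolation for $j=(d+3)/2$. By (1), its network norm is at most
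$$Ch^{-3/2}\Big(w\eta\sqrt{nw^r\log n}+n^{-8}\Big)\le\eta/2 .$$

Taking $\psi=0$ gives $R_n\le R(f)-\eta/2$. This proves the first claim when $d$ is large.

For the second claim, use Lemma 9 with $\alpha^2=c(\delta+\eta)$, which is admissible for $d>14$. Then $R(\phi)\le R(f)+\delta$. On $\{s\in J\}$ we have $e=\psi+O(n^{-9})$, and so
$$\mathcal E_\delta\ge c(\delta+\eta)^{3/2}n^{-1-4/k}\ge\Delta^{3/2}n^{-1-\epsilon}$$
for large $d$.

The third claim follows from the first, with a smaller $\epsilon$, and from Corollary 3, whose constant does not depend on $d$. □

The term $n^{-1-2/r}$ in Theorem 8 is at most $\Delta^{3/2}/n$ whenever $q=1$ or $r\le4$. Combining Lemma 7 with Theorems 8 and 10 gives the exact law.

**Corollary 11.** *Let $f$ be a plane wave with $q=1$, or with $q=2$ and $r\le4$. If $d\to\infty$ and $d=n^{o(1)}$, then with high probability*
$$\mathcal E_\delta=\big(\delta+n^{-q/(r+2)}\big)^{3/2}\,n^{-1+o(1)},\qquad R(f)-R_n=n^{-q/(r+2)+o(1)} .$$

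At $\delta=0$, the exponent is $3/2$ for the cosine of one input and $2$ for its sine. For the cosine of a sum of $r$ inputs it is $1+3/(2r+4)$. Thus the dimension-free gain $1/(r+4)$ in Theorem 6 is within a factor $5/2$ of the best possible, for every $r$.

### 5.5 Network error with uniform samples

On a grid, the variable $s$ takes only $O(n^{1/d})$ values. This lets the network save much more weight, at the price of a larger error.

**Proposition 12.** *Sample a plane wave on a uniform grid of $n=m^d$ points with spacing $2/m$. Every minimum-norm interpolant satisfies*
$$\|e\|^2\ge c\,n^{-(2q+r+2)/d}.$$

*Proof.* The values of $s$ on the grid form an arithmetic progression with step $h=2/(m\sqrt r)$. Let $F$ be the piecewise linear interpolant of $G$ at these values, with kinks only at the interior nodes. Its slope jump at each such node is the integral of $G''$ against the corresponding hat function.

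These hats sum to at most one everywhere, and to at most $1/2$ on $[\ell-h/2,\ell]$. Hence $R_n\le R(F)\le R(f)-ch^q$. Apply Corollary 3. □

For the cosine of one input, the grid error is at least $cn^{-5/d}$, whereas the error with random samples is $\lesssim n^{-3/2}$. Random sampling is therefore polynomially better for every $d\ge4$, reversing the advantage that [1] observed in one dimension. The same example shows that the rate $n^{-1-2/d}$ stated for grids in [1, Theorem 8] cannot hold for $d\ge4$. By (5), that rate does hold for random samples, up to logarithms.

## 6 Conclusion

We showed that the level of the weight bound affects the exponent of the interpolation error. At the level $R(f)$, the error decays polynomially faster than $1/n$, with only a polynomial dependence on the number of irrelevant inputs. For plane waves in high dimension, we determined both the worst error and its dependence on the excess norm.

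Two exponents remain undetermined. For exact minimizers and a plane wave with $q=1$, our bounds place the high-dimensional exponent between $1+3/(2r+4)$ and $1+2/(r+2)$. For $\mathcal E_0$ and the worst band-limited target with $r$ active inputs, they place it between $1+1/(r+4)$ and $1+3/(2r+4)$. The sharp argument used the explicit optimal measure of a plane wave, which is not available for a general trigonometric polynomial on the cube.

## References

[1] R. Giryes, "A function space analysis of finite neural networks with insights from sampling theory," *IEEE TPAMI*, 2022. arXiv:2004.06989.

[2] P. Savarese, I. Evron, D. Soudry and N. Srebro, "How do infinite width bounded norm networks look in function space?" *COLT*, 2019.

[3] G. Ongie, R. Willett, D. Soudry and N. Srebro, "A function space view of bounded norm infinite width ReLU nets: the multivariate case," *ICLR*, 2020.

[4] R. Parhi and R. D. Nowak, "Banach space representer theorems for neural networks and ridge splines," *JMLR*, 2021.

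[5] N. Srebro, K. Sridharan and A. Tewari, "Smoothness, low noise and fast rates," *NeurIPS*, 2010.

[6] R. Parhi and R. D. Nowak, "Near-minimax optimal estimation with shallow ReLU neural networks," *IEEE Trans. Inf. Theory*, 2023.

[7] F. Voigtlaender, "$L^p$ sampling numbers for the Fourier-analytic Barron space," arXiv preprint, 2022.

[8] F. Bach, "Breaking the curse of dimensionality with convex neural networks," *JMLR*, 2017.

[9] S. Akiyama and T. Suzuki, "On learnability via gradient method for two-layer ReLU neural networks in teacher-student setting," *ICML*, 2021.

[10] N. Ardeshir, D. Hsu and C. Sanford, "Intrinsic dimensionality and generalization properties of the $\mathcal R$-norm inductive bias," *COLT*, 2023.

[11] S. Parkinson, G. Ongie and R. Willett, "ReLU neural networks with linear layers are biased towards single- and multi-index models," *SIAM J. Math. Data Sci.*, 2025.

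[12] N. Joshi, G. Vardi and N. Srebro, "Noisy interpolation learning with shallow univariate ReLU networks," *ICLR*, 2024.

[13] M. Burger and S. Osher, "Convergence rates of convex variational regularization," *Inverse Problems*, 2004.

[14] V. Duval and G. Peyré, "Exact support recovery for sparse spikes deconvolution," *Found. Comput. Math.*, 2015.

[15] S. Bubeck, R. Eldan, Y. T. Lee and D. Mikulincer, "Network size and size of the weights in memorization with two-layers neural networks," *NeurIPS*, 2020.

[16] T. Mao, J. W. Siegel and J. Xu, "Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform," arXiv:2408.10996.
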